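\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\iden}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ID}{\mathrm{ID}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\tD}{\widetilde D}

\title{Identification via quantum erasure channels:\\
a jump at one half and the Holevo limit at high loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
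\maketitle

\begin{abstract}
We prove converse bounds for classical identification via erasure channels that lie below the entanglement-assisted capacity. For the $d$-dimensional erasure channel with erasure probability $p<1/2$, the identification capacity is known to be $2(1-p)\log d$. For $p\ge1/2$, the known bounds differ by a factor of two. We show that the capacity, defined with vanishing errors, is discontinuous at $p=1/2$ for every $d\ge2$. For qubits it drops from $1$ to below $0.897$. We also show that, for fixed $d$ and $p\to1$, it equals $(1-p)\log d+O\bigl((1-p)^2\log^4\frac1{1-p}\bigr)$. More generally, if any fixed finite-dimensional channel is followed by erasure, its identification rate per received symbol tends to its Holevo information as $p\to1$, for every fixed pair of positive errors with sum less than one. The proofs cover the square roots of the output states, one erasure pattern at a time. The exact capacity at a fixed $p\in[1/2,1)$ remains open.
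\end{abstract}

\tableofcontents

\section{Introduction}

The outputs of an identification code form a separated subset of the image of the channel. The doubly exponential growth rate of such codes, the identification capacity $C_{\ID}$ \cite{AD,Lober,AW}, therefore measures the metric complexity of this image. Singh bounded this complexity by Gaussian mean widths in weighted Euclidean geometries \cite{Singh1}, improving on the converses of \cite{APW,YBD} for several standard channels. He then used the method to prove $C_{\ID}\le C_E$, where $C_E$ is the entanglement-assisted capacity \cite{Singh2}. The codes of Hayden and Winter attain $C_E$ when an input that achieves $C_E$ has positive coherent information \cite{HW}. This settles the problem at low noise.

The erasure channel shows what is left at high noise. For a channel $\cN$ from $A$ to $B$, put
\begin{equation}
 \cN_p(X):=(1-p)\,\cN(X)\oplus p\Tr(X)\ket e\bra e ,
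\end{equation}
and write $\cE_p$ for the case where $\cN$ is the identity on $\mathbb C^d$. The results above, together with the lower bound by the transmission capacity, give
\begin{align}
 C_{\ID}(\cE_p)&=2(1-p)\log d, && p<\tfrac12,\label{eq:low}\\
 (1-p)\log d\le C_{\ID}(\cE_p)&\le2(1-p)\log d, && p\ge\tfrac12 .\label{eq:high}
\end{align}
Winter recorded the lower bounds and raised the possibility that $C_E$ is achievable for every channel \cite{Winter}. Singh refuted this for transpose-depolarizing channels, whose images are transposes of those of channels with smaller $C_E$ \cite{Singh2}. That argument does not apply to $\cE_p$. To our knowledge, \eqref{eq:high} is the best published estimate.

Our first result shows that the jump in the lower bound is a jump of the capacity, and that the lower bound is asymptotically exact.

\begin{theorem}\label{thm:erasure}
Fix $d\ge2$.
\begin{enumerate}
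\item[(i)] For $1/2\le p<1$,
\begin{equation}
 C_{\ID}(\cE_p)\le(1-p)\beta_d,\qquad
 \beta_d:=h\bigl(\tfrac1d\bigr)+\bigl(1-\tfrac1d\bigr)\log(d^2-1)<2\log d,
\end{equation}
where $h$ is the binary entropy. In particular, $C_{\ID}(\cE_p)$ is discontinuous at $p=1/2$.
\item[(ii)] As $p\to1$, with an implied constant that depends only on $d$,
\begin{equation}
 C_{\ID}(\cE_p)=(1-p)\log d+O\Bigl((1-p)^2\log^4\frac1{1-p}\Bigr).
\end{equation}
\end{enumerate}
\end{theorem}

The leading term can be determined for every channel and at every error level. Let $R_{\lambda_1,\lambda_2}$ be the best identification rate with errors $\lambda_1,\lambda_2$ (see Section~\ref{sec:id}), and let $\chi(\cN)$ be the single-letter Holevo information.

\begin{theorem}\label{thm:limit}
For every finite-dimensional channel $\cN$ and all $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$,
\begin{equation}
 \lim_{p\to1}\frac{C_{\ID}(\cN_p)}{1-p}
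 =\lim_{p\to1}\frac{R_{\lambda_1,\lambda_2}(\cN_p)}{1-p}=\chi(\cN).
\end{equation}
\end{theorem}

For comparison, the entanglement-assisted converse bounds both ratios by $C_E(\cN)$.

Like \cite{Singh1}, we work in a Euclidean space, but the vector that we attach to a state $\nu$ is its square root $\sqrt\nu$. Monogamy limits the correlations between one received system and the others. We turn this limit into the statement that $\sqrt\nu$ has constant overlap with a subspace of exponentially smaller dimension. For Theorem~\ref{thm:erasure}(i), the required monogamy is weak monotonicity of entropy. For the other results, we first decompose the input by measuring some of the erased systems. A learning argument then combines the descriptions for different erasure patterns at polynomial cost.

Several ingredients come from elsewhere. The vector $\ket{\sqrt\nu}$ is the canonical purification, studied for example in \cite{DF}. Our subspaces are versions of Renner's almost i.i.d.\ subspaces \cite{Renner}. Removing correlations by measuring and conditioning follows Brand\~ao and Harrow \cite{BH}. The learning step is the matrix multiplicative weights method \cite{TRW,ACHKN}, and the sampling step is a R\'enyi soft-covering bound of the kind proved by Cheng and Gao \cite{CG}.

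\subsection{Outline}
\begin{itemize}
\item Section~\ref{sec:prelim} fixes notation and lists the standard facts that we use.
\item Section~\ref{sec:main} develops the covering method and proves Theorem~\ref{thm:limit}.
\item Section~\ref{sec:examples} treats examples and proves Theorem~\ref{thm:erasure}.
\item Section~\ref{sec:discussion} describes what remains open.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

All Hilbert spaces are finite-dimensional, and $d:=\dim A\ge2$. We write $\log$ for the base-two logarithm, $H$ for the von Neumann entropy and $D$ for the relative entropy. Throughout, $0<p<1$ and $q:=1-p$.

A \emph{pattern} is a set $S\subseteq\{1,\dots,n\}$ of received positions. Its probability is $\pi(S)=q^{|S|}p^{n-|S|}$. For a state $\rho$ on $A^{\otimes n}$ with marginals $\rho_S$,
\begin{equation}\label{eq:blocks}
 \cN_p^{\otimes n}(\rho)=\bigoplus_S\pi(S)\,\omega_S(\rho),
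 \qquad \omega_S(\rho):=\cN^{\otimes S}(\rho_S).
\end{equation}

For an operator $X$ on $A_S$, let $\ket X:=(X\otimes\iden)\sum_j\ket j\ket j\in A_S\otimes A'_S$, where $j$ runs over a product basis. Then $\langle X|Y\rangle=\Tr X^\dagger Y$, and $\ket{\sqrt\nu}$ purifies the state $\nu$. Finally, put
\begin{equation}
 g(v):=h(v)+v\log(d^2-1).
\end{equation}
On $[0,1-d^{-2}]$, this function increases strictly from $0$ to $2\log d$. Note that $\beta_d=g(1-1/d)$.

\subsection{Fidelity and weighted norms}

For positive semidefinite operators, let $F(P,Q):=\norm{\sqrt P\sqrt Q}_1$. We use Uhlmann's theorem, the joint concavity of $F$, its monotonicity under channels, and the bound $\frac12\norm{\rho-\tau}_1\le\sqrt{2(1-F(\rho,\tau))}$ for states \cite{Wilde}. The function $X\mapsto\Tr\sqrt X$ is monotone and subadditive \cite{Bhatia}. Hence
\begin{equation}\label{eq:subadd}
 P\le P'+P''\quad\Longrightarrow\quad F(P,Q)\le F(P',Q)+F(P'',Q).
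\end{equation}
Applying this to $\tau\le\tau'+|\tau-\tau'|$ gives, for states,
\begin{equation}\label{eq:cont}
 F(\tau',\omega)\ge F(\tau,\omega)-\norm{\tau-\tau'}_1^{1/2}.
\end{equation}
The monotonicity of the Petz divergences in their order \cite{Tomamichel} and the Powers--St\o rmer inequality \cite{PS} give, respectively,
\begin{equation}\label{eq:affinity}
 \bigl(\Tr\sqrt\rho\sqrt\tau\bigr)^2\ge2^{-D(\rho\|\tau)},\qquad
 \bigl(\Tr\sqrt\rho\sqrt\tau\bigr)^2\ge1-\norm{\rho-\tau}_1 .
\end{equation}

For a full-rank state $\sigma$ and $1<\alpha\le2$, define
\begin{equation}
 \norm Y_{\alpha,\sigma}:=\bigl\|\sigma^{\frac{1-\alpha}{2\alpha}}Y\sigma^{\frac{1-\alpha}{2\alpha}}\bigr\|_\alpha,
 \qquad
 \tD_\alpha(\tau\|\sigma):=\frac\alpha{\alpha-1}\log\norm\tau_{\alpha,\sigma}.
\end{equation}
The case $\alpha=2$ is the Euclidean norm of \cite{Singh1}. H\"older's inequality shows that $\norm Y_1\le\norm Y_{\alpha,\sigma}$. The weighted norm is monotone on positive semidefinite operators and multiplicative under tensor products. The sandwiched divergence $\tD_\alpha$ is nonnegative on states and decreases to $D$ as $\alpha\downarrow1$ \cite{Tomamichel}.

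\subsection{Classical identification task}\label{sec:id}

\begin{definition}
An $(n,N,\lambda_1,\lambda_2)$ identification code for a channel $\mathcal M$ consists of $N$ input states $\rho_j$ and $N$ effects $0\le D_j\le\iden$. The outputs $\omega_j=\mathcal M^{\otimes n}(\rho_j)$ must satisfy $\Tr\omega_jD_j\ge1-\lambda_1$, and $\Tr\omega_kD_j\le\lambda_2$ for $k\ne j$.
\end{definition}

Let $N_{(n,\lambda_1,\lambda_2)}(\mathcal M)$ be the largest size of such a code. We always assume $\lambda_1,\lambda_2>0$ and $\lambda_1+\lambda_2<1$. With the convention $\log\log1:=0$, define
\begin{align}
 R_{\lambda_1,\lambda_2}(\mathcal M)&:=\limsup_{n\to\infty}\tfrac1n\log\log N_{(n,\lambda_1,\lambda_2)}(\mathcal M),\\
 C_{\ID}(\mathcal M)&:=\inf_{\lambda_1,\lambda_2}\liminf_{n\to\infty}\tfrac1n\log\log N_{(n,\lambda_1,\lambda_2)}(\mathcal M).
\end{align}
The identification capacity is at least the transmission capacity \cite{Lober,Winter}, and $\chi(\cN_p)=q\chi(\cN)$. Therefore
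\begin{equation}\label{eq:lower}
 q\chi(\cN)\le C_{\ID}(\cN_p)\le R_{\lambda_1,\lambda_2}(\cN_p).
\end{equation}
Applying the measurement $\{D_j,\iden-D_j\}$ shows that, for $k\neq j$,
\begin{equation}\label{eq:sep}
 \tfrac12\norm{\omega_j-\omega_k}_1\ge1-\lambda_1-\lambda_2,\qquad
 F(\omega_j,\omega_k)\le\sqrt{\lambda_1}+\sqrt{\lambda_2}.
\end{equation}
The second inequality gives a Johnson-type bound. Because of it, approximations of small constant fidelity will suffice to bound $C_{\ID}$.

\begin{lemma}\label{lem:johnson}
Let $0<\gamma\le1$ and $\lambda_1,\lambda_2\le\gamma^4/16$. For any state $\hat\omega$, at most $2/\gamma^2$ outputs of the code satisfy $F(\omega_j,\hat\omega)\ge\gamma$.
\end{lemma}

\begin{proof}
Suppose that $L\ge1$ outputs do. Fix a purification $\hat\psi$ of $\hat\omega$. By Uhlmann's theorem, there are purifications $\psi_j$ of these outputs with $\langle\hat\psi|\psi_j\rangle\ge\gamma$. By \eqref{eq:sep}, $|\langle\psi_j|\psi_k\rangle|\le\gamma^2/2$ for $j\ne k$. Thus $L^2\gamma^2\le\norm{\sum_j\psi_j}^2\le L+L^2\gamma^2/2$.
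\end{proof}

\section{Main results}\label{sec:main}

\subsection{One erasure pattern at a time}

Describing each block of \eqref{eq:blocks} separately would multiply the description length by the number of relevant patterns, which is exponential. All blocks come from the same input, however. We use this to show that $O(n)$ descriptions suffice.

\begin{definition}
Let $R\ge0$ and $0<c\le1$. We call $\cN_p$ \emph{$(R,c)$-coverable} if, for all large $n$, there are finite sets $\cF_S$ of states on $B_S$ such that $\max_S|\cF_S|\le2^{2^{nR+o(n)}}$ and
\begin{equation}\label{eq:coverable}
 \sum_S\pi(S)\max_{\tau\in\cF_S}F\bigl(\tau,\omega_S(\rho)\bigr)\ge c
 \qquad\text{for every input state }\rho .
\end{equation}
The sets may be empty, in which case the maximum is zero.
\end{definition}

\begin{proposition}\label{prop:learn}
Suppose that $\cN_p$ is $(R,c)$-coverable. Then:
\begin{enumerate}
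\item[(a)] $C_{\ID}(\cN_p)\le R$.
\item[(b)] If $1-c<(1-\lambda_1-\lambda_2)^2/32$, then also $R_{\lambda_1,\lambda_2}(\cN_p)\le R$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $K\ge1$ and $\eps>0$. For an input state $\hat\rho$, a pattern $S$ and $\tau\in\cF_S$, let $P(\hat\rho,S,\tau)$ be the projector onto the positive part of $\tau-K\omega_S(\hat\rho)$. We claim that there is a set $\mathcal H$ of at most $2^{2^{nR+o(n)}}$ input states with the following property. For each $\rho$, some $\hat\rho\in\mathcal H$ satisfies
\begin{equation}\label{eq:fool}
 \Tr\bigl[P(\hat\rho,S,\tau)\bigl(\omega_S(\rho)-\omega_S(\hat\rho)\bigr)\bigr]\le\eps
 \qquad\text{for all }S\text{ and }\tau\in\cF_S .
\end{equation}

Start from $\rho^{(0)}=\iden/d^n$. Suppose that $\rho^{(t)}$ violates \eqref{eq:fool} at $(S,\tau)$. Let $0\le G\le\iden$ be the image of $P(\rho^{(t)},S,\tau)$ under the adjoint of the channel $\omega_S$, and put
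\[
 \rho^{(t+1)}:=Z^{-1}\exp\bigl(\ln\rho^{(t)}+\eps G\bigr),
\]
where $Z$ normalizes the trace. The Golden--Thompson inequality and Hoeffding's lemma give $\ln Z\le\eps\Tr\rho^{(t)}G+\eps^2/8$. Measuring relative entropy in nats, we obtain
\[
 D(\rho\|\rho^{(t)})-D(\rho\|\rho^{(t+1)})=\eps\Tr\rho G-\ln Z\ge\eps^2/2 .
\]
Since $D(\rho\|\rho^{(0)})\le n\ln d$, the process stops after at most $T=\lfloor2n\ln d/\eps^2\rfloor$ steps. The final state depends only on the list of pairs $(S,\tau)$ used. There are at most $(1+\sum_S|\cF_S|)^T$ such lists, which proves the claim.

Below, $\hat\rho$ satisfies \eqref{eq:fool}. We abbreviate $\omega=\omega_S(\rho)$, $\hat\omega=\omega_S(\hat\rho)$ and $P=P(\hat\rho,S,\tau)$.

(a) Take $\eps=1/K=c^2/8$. The operator $Y=(\tau-K\hat\omega)_+$ is supported on $P$, and its trace $\Tr P\tau-K\Tr P\hat\omega$ lies in $[0,1]$. Hence $\Tr P\hat\omega\le1/K$, and \eqref{eq:fool} gives $\Tr P\omega\le c^2/4$. It follows that
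\[
 F(Y,\omega)\le\norm{\sqrt Y}_2\norm{P\sqrt\omega}_2\le c/2 .
\]
As $\tau\le K\hat\omega+Y$, \eqref{eq:subadd} yields $F(\tau,\omega)\le\sqrt K F(\hat\omega,\omega)+c/2$. Maximizing over $\tau$ and averaging over $S$, we find
\[
 F\bigl(\cN_p^{\otimes n}(\hat\rho),\cN_p^{\otimes n}(\rho)\bigr)\ge\gamma:=\frac c{2\sqrt K}.
\]
By Lemma~\ref{lem:johnson}, a code with both errors at most $\gamma^4/16$ has at most $2|\mathcal H|/\gamma^2$ messages.

(b) Take $K=1$. By \eqref{eq:fool},
\[
 \tfrac12\norm{\tau-\hat\omega}_1=\Tr P(\tau-\hat\omega)\le\tfrac12\norm{\tau-\omega}_1+\eps .
\]
Let $f_S$ be the maximum in \eqref{eq:coverable}. The triangle inequality gives $\frac12\norm{\omega-\hat\omega}_1\le2\sqrt{2(1-f_S)}+\eps$, which is also true when $\cF_S$ is empty. By concavity, the full outputs of $\rho$ and $\hat\rho$ are within trace distance $2\sqrt{2(1-c)}+\eps$. For small $\eps$, twice this number is less than $1-\lambda_1-\lambda_2$. By \eqref{eq:sep}, different messages then have different $\hat\rho$.
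\end{proof}

\subsection{Square roots with few defects}

Fix a pattern $S$ of size $s\ge1$ and a number $0<v\le1-d^{-2}$. Given rank-one projectors $\phi_i$ on $A_iA_i'$ for $i\in S$, define the \emph{defect number}
\begin{equation}
 W_\phi:=\sum_{i\in S}(\iden-\phi_i).
\end{equation}
Let $\Pi_{\phi,v}$ be its spectral projector for the interval $[0,vs]$. Let $\cT_S(v)$ be the set of marginals on $A_S$ of unit vectors in the range of $\Pi_{\phi,v}$, as $\phi$ ranges over all choices.

Consider the states
\[
 \kappa_i:=(1-v)\phi_i+\frac v{d^2-1}(\iden-\phi_i).
\]
Each is a convex combination of $\phi_i$ and $\iden/d^2$. On the eigenspace $W_\phi=k$, their tensor product has eigenvalue $(1-v)^{s-k}(v/(d^2-1))^k$. This expression is nonincreasing in $k$ and equals $2^{-sg(v)}$ at $k=vs$. Therefore
\begin{equation}\label{eq:Pi}
 \Pi_{\phi,v}\le2^{sg(v)}\bigotimes_{i\in S}\kappa_i,
 \qquad \operatorname{rank}\Pi_{\phi,v}\le2^{sg(v)} .
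\end{equation}

\begin{lemma}\label{lem:defect}
Let $\nu$ be a state on $A_S$, let $\mu_i$ be states on $A_i$, and put
\begin{equation}\label{eq:u}
 u(\nu;\mu):=\frac1s\sum_{i\in S}\Bigl[1-\bigl(\Tr\sqrt\nu\sqrt{\mu_i\otimes\nu_{S\setminus i}}\bigr)^2\Bigr].
\end{equation}
There is a state $\tau\in\cT_S(v)$ such that
\begin{equation}\label{eq:defect}
 F(\tau,\nu)\ge1-\frac{u(\nu;\mu)}v,\qquad
 \tau\le2^{sg(v)}\bigotimes_{i\in S}\tilde\mu_i ,
\end{equation}
where each $\tilde\mu_i$ is a convex combination of $\mu_i$ and $\iden/d$.
\end{lemma}

\begin{proof}
Let $\phi_i$ project onto $\ket{\sqrt{\mu_i}}$. Then $\phi_i\otimes\iden$ dominates the projector onto $\ket{\sqrt{\mu_i}}\otimes\ket{\sqrt{\nu_{S\setminus i}}}$, so
\[
 \bra{\sqrt\nu}W_\phi\ket{\sqrt\nu}\le s\,u(\nu;\mu).
\]
By Markov's inequality, the vector $z=\Pi_{\phi,v}\ket{\sqrt\nu}$ satisfies $\norm z^2\ge1-u(\nu;\mu)/v$. Let $\psi=z/\norm z$; if $z=0$, let $\psi$ be any unit vector in the range of $\Pi_{\phi,v}$. Let $\tau$ be the marginal of $\psi$ on $A_S$. Uhlmann's theorem gives $F(\tau,\nu)\ge\norm z\ge\norm z^2$. For the second claim, combine $\ket\psi\bra\psi\le\Pi_{\phi,v}$ with \eqref{eq:Pi} and trace out $A'_S$.
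\end{proof}

The next lemma bounds the covering numbers of these states and of their mixtures. Its proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:nets}
Let $0<\eta<1$ and $1<\alpha\le2$. There is a constant $C=C(d,\eta,\alpha)$ such that the following hold.
\begin{enumerate}
\item[(a)] The set $\cT_S(v)$ has a trace-norm $\eta$-net of states whose cardinality has logarithm at most $Cs^22^{sg(v)}$.
\item[(b)] Let $\sigma$ be a full-rank state on $B$ and let $r\ge0$. The convex hull of
\begin{equation}\label{eq:atoms}
 \bigl\{\cN^{\otimes S}(\tau):\ \tau\in\cT_S(v),\ \tD_\alpha\bigl(\cN^{\otimes S}(\tau)\big\|\sigma^{\otimes s}\bigr)\le r\bigr\}
\end{equation}
has a trace-norm $\eta$-net of states whose cardinality has logarithm at most $Cs^22^{r+sg(v)}$.
\end{enumerate}
\end{lemma}

\subsection{Decomposing the input}

For a state $\nu$ on $A_S$ with one-site marginals $\nu_i$, write $u(\nu)$ for \eqref{eq:u} with $\mu_i=\nu_i$. Also put
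\[
 \ell(\nu):=\frac1s\sum_{i\in S}\bigl(1-\Tr\nu_i^2\bigr)\in[0,1].
\]
At high loss, the received marginal is a mixture of states whose average $u$ is small.

\begin{lemma}\label{lem:decomp}
There is a constant $C_0=C_0(d)$ with the following property. Let $q\le1/4$ and $1\le s\le2qn$, and let $\rho$ be a state on $A^{\otimes n}$. Every marginal $\rho_S$ with $|S|=s$ can be written as the mean of a finitely supported random state $\nu$, in such a way that
\begin{equation}\label{eq:decomp}
 \bigl(\E u(\nu)\bigr)^2\le C_0\,q\log^2(1/q)\,\bigl(\E\ell(\nu)+q\bigr).
\end{equation}
The expectations are over both $\nu$ and a uniformly random $S$ of size $s$.
\end{lemma}

\begin{proof}
Fix a finite informationally complete measurement $\{M_x\}$ on $A$, and let $\mathcal M$ be the corresponding channel. Choose operators $N_x$ such that $X=\sum_x\Tr(M_xX)N_x$ for all $X$. Every operator $Y$ on a bipartite system $AE$ then equals $\sum_xN_x\otimes\Tr_A[(M_x\otimes\iden)Y]$. Consequently,
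\begin{equation}\label{eq:IC}
 \norm Y_1\le k_d\norm{(\mathcal M\otimes\mathrm{id})(Y)}_1,\qquad k_d:=\max_x\norm{N_x}_1 ,
\end{equation}
for $E$ of any dimension.

Order the $n$ sites uniformly at random. Let $T$ consist of the first $s-1$ sites, and call the others $j_1,\dots,j_m$. Then $m=n-s+1\ge n/2$. Measure each $j_b$ with $\mathcal M$, obtaining an outcome $X_b$. Averaging over the ordering, define
\[
 e_b:=\E\,H(A_T|X_1\dots X_b),\qquad 0\le b\le m .
\]
The conditioning is classical, so $s\log d\ge e_0\ge\dots\ge e_m\ge0$. Using $1-y\le-\ln y$, we get
\[
 \sum_{b=0}^{m-1}\frac{e_b-e_{b+1}}{e_b+sq}\le\ln\frac{e_0+sq}{e_m+sq}\le L:=\ln\Bigl(1+\frac{\log d}q\Bigr).
\]
Fix $b<m$ such that $e_b-e_{b+1}\le L(e_b+sq)/m$.

Put $i=j_{b+1}$ and $S=T\cup\{i\}$. Let $\nu$ be the state of $A_S$ conditioned on $j_1,\dots,j_b$ and $X_1,\dots,X_b$. The set $S$ is uniform. Given $S$, the mean of $\nu$ is $\rho_S$, and $i$ is uniform in $S$ and independent of $\nu$. Moreover,
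\[
 e_b-e_{b+1}=\E\,I(X_{b+1}:A_{S\setminus i})_\nu .
\]
The second inequality in \eqref{eq:affinity}, followed by \eqref{eq:IC} and the inequalities of Pinsker and Jensen, gives
\[
 \E u(\nu)\le\E\norm{\nu-\nu_i\otimes\nu_{S\setminus i}}_1\le k_d\sqrt{2(e_b-e_{b+1})}.
\]
Since $s/m\le4q$, it follows that
\begin{equation}\label{eq:ue}
 (\E u(\nu))^2\le8k_d^2\,qL\,(e_b/s+q).
\end{equation}

It remains to bound $e_b$. Let $Q$ project onto a top eigenvector of $\nu_i$, so that $1-\Tr Q\nu_i\le1-\Tr\nu_i^2$. Nonnegativity of $D\bigl(\nu_i\,\|\,(1-q)Q+q\iden/d\bigr)$ gives
\[
 H(\nu_i)\le\log\frac1{1-q}+(1-\Tr\nu_i^2)\log\frac dq .
\]
By subadditivity, $e_b/s\le2q+\log(d/q)\,\E\ell(\nu)$. Inserting this in \eqref{eq:ue} proves the lemma.
\end{proof}

\subsection{Identification converse at high loss}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
By \eqref{eq:lower}, we only need an upper bound on $R_{\lambda_1,\lambda_2}$. Fix $0<\eps<1$ and $0<\zeta<(1-\lambda_1-\lambda_2)^2/96$.

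Recall that $\chi(\cN)=\min_\sigma\max_\mu D(\cN(\mu)\|\sigma)$ \cite{SW}. Mixing a minimizer with a little of the maximally mixed state gives a full-rank $\sigma$ for which the maximum is less than $\chi(\cN)+\eps$. By Dini's theorem, there is $\alpha\in(1,2]$ such that
\begin{equation}\label{eq:radius}
 \max_\mu\tD_\alpha(\cN(\mu)\|\sigma)\le\chi(\cN)+\eps .
\end{equation}
Neither $\sigma$ nor $\alpha$ depends on $q$.

Put $v=q^{1/4}$. Take $q$ so small that $v\le1/2$ and $\sqrt{2C_0}\,q^{1/4}\log(1/q)\le\zeta$. For a pattern of size $1\le s\le(1+\eps)qn$, let $\cF_S$ be the net of Lemma~\ref{lem:nets}(b) with
\[
 \eta=\zeta^2,\qquad r=s\Bigl[\chi(\cN)+\eps+\frac\alpha{\alpha-1}g(v)\Bigr].
\]
For all other patterns, let $\cF_S$ be empty. These other patterns have total probability at most $\zeta$ when $n$ is large.

Given $\rho$, decompose its marginals by Lemma~\ref{lem:decomp}. Apply Lemma~\ref{lem:defect} to each component $\nu$, with $\mu_i=\nu_i$, and call the resulting state $\tau_\nu$. Then
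\[
 \cN^{\otimes S}(\tau_\nu)\le2^{sg(v)}\bigotimes_{i\in S}\cN(\tilde\mu_i).
\]
By \eqref{eq:radius}, the state $\cN^{\otimes S}(\tau_\nu)$ belongs to the set \eqref{eq:atoms}. Its mean given $S$ is therefore within $\eta$ of a point of $\cF_S$. Joint concavity and monotonicity of the fidelity, together with \eqref{eq:cont}, now give
\[
 \E\max_{\tau\in\cF_S}F(\tau,\omega_S(\rho))\ge1-\frac{\E u(\nu)}v-\zeta\ge1-2\zeta
\]
for a uniform $S$ of any of the allowed sizes. Thus $\cN_p$ is $(R,1-3\zeta)$-coverable with
\[
 R=(1+\eps)\,q\Bigl[\chi(\cN)+\eps+\frac{2\alpha-1}{\alpha-1}\,g(q^{1/4})\Bigr].
\]
Proposition~\ref{prop:learn}(b) shows that $R_{\lambda_1,\lambda_2}(\cN_p)\le R$. Divide by $q$, let $q\to0$, and then let $\eps\to0$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Erasure channel}

In this subsection $\cN$ is the identity, so $\omega_S(\rho)=\rho_S$.

\subsubsection{The jump at one half}

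\begin{proof}[Proof of Theorem~\ref{thm:erasure}(i)]
Let $q\le1/2$. Fix $\eps>0$ and $1-1/d<v<1-d^{-2}$, and put
\[
 c_0:=1-\frac{1-1/d}v>0 .
\]
For a pattern of size $1\le s\le\min\{(q+\eps)n,\,n/2\}$, let $\cF_S$ be the net of Lemma~\ref{lem:nets}(a) with $\eta=c_0^2/4$. Let the other $\cF_S$ be empty. The allowed patterns have total probability at least $1/3$ for large $n$, including when $q=1/2$.

Fix an input $\rho$ and an allowed size $s$. Choose a site $i$ and two disjoint sets $T,T'$ of size $s-1$ that avoid $i$, all uniformly at random. This is possible because $2s-1\le n$. Weak monotonicity of entropy \cite{Wilde} states that
\[
 H(A_i|A_T)_\rho+H(A_i|A_{T'})_\rho\ge0 .
\]
The two terms have the same expectation. Hence $\E H(A_i|A_{S\setminus i})_\rho\ge0$ for a uniform $S$ of size $s$ and a uniform $i\in S$.

Take $\mu_i=\iden/d$ for all $i$. Then $D(\rho_S\|\mu_i\otimes\rho_{S\setminus i})=\log d-H(A_i|A_{S\setminus i})_\rho$. The first inequality in \eqref{eq:affinity} and Jensen's inequality give
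\[
 \E\,u(\rho_S;\mu)\le1-\frac1d\,\E\,2^{H(A_i|A_{S\setminus i})_\rho}\le1-\frac1d .
\]
By Lemma~\ref{lem:defect} and \eqref{eq:cont},
\[
 \E\max_{\tau\in\cF_S}F(\tau,\rho_S)\ge c_0-\sqrt\eta=c_0/2 .
\]
So $\cE_p$ is $\bigl((q+\eps)g(v),\,c_0/6\bigr)$-coverable, and Proposition~\ref{prop:learn}(a) gives $C_{\ID}(\cE_p)\le(q+\eps)g(v)$. Let $\eps\downarrow0$ and $v\downarrow1-1/d$.

By \eqref{eq:low}, the capacity tends to $\log d$ as $p\uparrow1/2$. At $p=1/2$ it is at most $\beta_d/2<\log d$.
\end{proof}

For qubits, $\beta_2=1+\frac12\log3<1.793$. For $1/2\le p<1$, the resulting bound $1.793(1-p)$ lies below the entanglement-assisted bound $2(1-p)$ of \cite{Singh2} and the Gaussian width bound $2\log(2-p)$ of \cite{Singh1}.

\subsubsection{The remainder at high loss}

To sharpen Theorem~\ref{thm:limit} for $\cE_p$, we use a cancellation. A component with many defects needs a longer description. By \eqref{eq:decomp}, however, defects come on average with mixed one-site marginals, and these reduce the number of components that have to be sampled.

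\begin{proof}[Proof of Theorem~\ref{thm:erasure}(ii)]
The lower bound is \eqref{eq:lower}. For the upper bound, put
\[
 a:=\log\frac{d^2}q,\qquad
 \delta:=q+9C_0a^2q\log^2\frac1q,\qquad
 \delta':=2\delta+6q+3aq .
\]
Then $\delta'=O(q\log^4(1/q))$. Take $q\le1/4$ so small that $\delta\le1/2$, and note that $a\ge4$. From $h(v)\le-v\log q-(1-v)\log(1-q)$ we get
\begin{equation}\label{eq:glinear}
 g(v)\le2q+av .
\end{equation}

\emph{The nets.} Fix $0<\eps<1$ and consider a pattern of size $1\le s\le(1+\eps)qn$. Define
\[
 r_v:=s\bigl(\log d+\delta'-g(v)\bigr).
\]
Call $v$ \emph{admissible} if it is a multiple of $q$ in $(0,1/2]$ and $r_v\ge0$. There are at most $1/q$ admissible values. For each, take the net of Lemma~\ref{lem:nets}(b) with $\alpha=2$, $\sigma=\iden/d$, $r=r_v$ and $\eta=(q\delta/8)^2$. Let $\cF_S$ be the union of these nets. Then
\begin{equation}\label{eq:size}
 \log|\cF_S|\le\log(1/q)+Cs^2\,2^{s(\log d+\delta')},
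\end{equation}
with $C$ independent of $n$. For all other patterns, let $\cF_S$ be empty.

\emph{Good components.} Fix $\rho$ and an allowed size $s$, and apply Lemma~\ref{lem:decomp}. Put $Z:=6a\,u(\nu)-\ell(\nu)\ge-1$. By \eqref{eq:decomp} and the arithmetic-geometric mean inequality,
\[
 6a\,\E u(\nu)\le6a\log(1/q)\sqrt{C_0q}\,\sqrt{\E\ell(\nu)+q}\le\E\ell(\nu)+\delta .
\]
Thus $\E Z\le\delta$. Call $\nu$ \emph{good} if $Z\le2\delta$. Markov's inequality applied to $Z+1$ gives
\begin{equation}\label{eq:good}
 \Pr[\nu\text{ is good}]\ge\frac\delta{1+2\delta}\ge\frac\delta2 .
\end{equation}

A good $\nu$ satisfies $u(\nu)\le(1+2\delta)/(6a)\le1/12$. Let $v=v(\nu)$ be the least multiple of $q$ that exceeds $2u(\nu)$. Then $v\le2u(\nu)+q\le1/2$, and \eqref{eq:glinear} yields
\begin{equation}\label{eq:cancel}
 3g(v)\le6q+3aq+6a\,u(\nu)\le\ell(\nu)+\delta' .
\end{equation}
Lemma~\ref{lem:defect}, with $\mu_i=\nu_i$, provides $\tau_\nu\in\cT_S(v)$ with $F(\tau_\nu,\nu)\ge1/2$. Mixing with $\iden/d$ does not increase purity, so
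\[
 \log\Tr\tilde\mu_i^2\le\log\Tr\nu_i^2\le-(1-\Tr\nu_i^2).
\]
Together with \eqref{eq:defect} and \eqref{eq:cancel}, this gives
\[
 0\le\tD_2\bigl(\tau_\nu\,\|\,\iden/d^s\bigr)\le s\bigl(2g(v)+\log d-\ell(\nu)\bigr)\le r_v .
\]
Hence $v$ is admissible, and $\tau_\nu$ lies in the corresponding set \eqref{eq:atoms}.

\emph{The fidelity.} For each $S$, group the good components by their value of $v$. Choose the group with the largest probability given $S$, and call that probability $w_S$. By \eqref{eq:good}, $\E w_S\ge q\delta/2$. If $w_S>0$, let $\bar\nu$ and $\bar\tau$ be the conditional means of $\nu$ and $\tau_\nu$ in the chosen group. Then $\rho_S\ge w_S\bar\nu$, and joint concavity gives $F(\bar\tau,\bar\nu)\ge1/2$. Therefore
\[
 F(\bar\tau,\rho_S)\ge\sqrt{w_S}/2\ge w_S/2 .
\]
The state $\bar\tau$ is within $\eta$ of a point of $\cF_S$. By \eqref{eq:cont},
\[
 \E\max_{\tau\in\cF_S}F(\tau,\rho_S)\ge\frac{q\delta}4-\sqrt\eta=\frac{q\delta}8 .
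\]

The total probability of the allowed patterns tends to one as $n\to\infty$. In view of \eqref{eq:size}, $\cE_p$ is $\bigl((1+\eps)q(\log d+\delta'),\,q\delta/16\bigr)$-coverable. Apply Proposition~\ref{prop:learn}(a) and let $\eps\to0$ to obtain $C_{\ID}(\cE_p)\le q\log d+q\delta'$.
\end{proof}

\subsection{Erasure combined with other noise}

Let $\cN(X)=(1-t)X+t\sigma_zX\sigma_z$ be the qubit dephasing channel. Then $\chi(\cN)=1$, so Theorem~\ref{thm:limit} gives $C_{\ID}(\cN_p)/(1-p)\to1$ as $p\to1$. The entanglement-assisted converse bounds this ratio by $2-h(t)$.

For the qubit depolarizing channel $\cN(X)=(1-t)X+t\Tr(X)\iden/2$, the limit is $1-h(t/2)$. Here the entanglement-assisted converse gives $2-h(3t/4)-(3t/4)\log3$.

\section{Discussion}\label{sec:discussion}

The simultaneous identification capacity and the visible quantum identification capacity both lie between the transmission capacity and $C_{\ID}$ \cite{Winter}. The upper bound of Theorem~\ref{thm:erasure}(i), the expansion in Theorem~\ref{thm:erasure}(ii) and the capacity limit in Theorem~\ref{thm:limit} therefore hold for these two capacities as well.

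We have not proved that $C_{\ID}(\cE_p)=(1-p)\log d$ at any fixed $p\in[1/2,1)$, although our results support this formula. Lemma~\ref{lem:decomp} leaves a small positive density of defects at each fixed $p$, and the cancellation \eqref{eq:cancel} pays for them only up to $\delta'$.

The bounds of \cite{Singh1,Singh2} are strong converses, whereas our proof of Theorem~\ref{thm:erasure} requires sufficiently small errors. Theorem~\ref{thm:limit} allows any fixed $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$, but our estimate of the speed of convergence depends on them. We do not know whether the erasure channel satisfies a strong converse for identification at a fixed $p\in(1/2,1)$.

\appendix
\section{Proof of the covering lemma}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:nets}]
(a) Fix one choice $\phi^0$ of the projectors. Every unit vector in the range of some $\Pi_{\phi,v}$ has the form $(\bigotimes_iU_i)z$, where $U_i$ is a unitary on $A_iA_i'$ and $z$ is a unit vector in the range of $\Pi_{\phi^0,v}$.

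Any subset of the unit ball of a real normed space of dimension $k$ contains a $t$-net with at most $(1+2/t)^k$ points. Replace each $U_i$ by a point of an operator-norm $\eta/(4s)$-net of the unitary group. Replace $z$ by a point of an $\eta/4$-net of its unit sphere. The vector moves by at most $\eta/2$, so its marginal moves by at most $\eta$ in trace norm. By \eqref{eq:Pi}, the logarithm of the number of choices is at most
\[
 2sd^4\log(1+8s/\eta)+2\cdot2^{sg(v)}\log(1+8/\eta)\le Cs^22^{sg(v)} .
\]

(b) A point $\bar\omega$ of the convex hull is the mean of a random element of \eqref{eq:atoms}. Let $\omega_1,\dots,\omega_M$ be independent copies of this element, and let $\eps_1,\dots,\eps_M$ be independent random signs. For $1<\alpha\le2$, the Clarkson--McCarthy inequality \cite{McCarthy} states that
\[
 \norm{X+Y}_\alpha^\alpha+\norm{X-Y}_\alpha^\alpha\le2\bigl(\norm X_\alpha^\alpha+\norm Y_\alpha^\alpha\bigr).
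\]
By induction, $\E\norm{\sum_j\eps_jY_j}_\alpha^\alpha\le\sum_j\norm{Y_j}_\alpha^\alpha$ for any fixed operators $Y_j$. The weighted norm dominates the trace norm, so symmetrization gives
\[
 \E\Bigl\|\frac1M\sum_j\omega_j-\bar\omega\Bigr\|_1
 \le\frac2M\,\E\Bigl\|\sum_j\eps_j\omega_j\Bigr\|_{\alpha,\sigma^{\otimes s}}
 \le\frac2M\bigl(M2^{(\alpha-1)r}\bigr)^{1/\alpha}
 =2\Bigl(\frac{2^r}M\Bigr)^{\frac{\alpha-1}\alpha}.
\]
With $M=\lceil(4/\eta)^{\alpha/(\alpha-1)}2^r\rceil$, some realization of the average is within $\eta/2$ of $\bar\omega$. Each $\omega_j$ is within $\eta/2$ of the image under $\cN^{\otimes S}$ of a point of the $\eta/2$-net from part (a). The averages of $M$ such images thus form an $\eta$-net. The logarithm of its cardinality is at most $M$ times the bound in (a), which proves the claim after enlarging $C$.
\end{proof}

\end{document}
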